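# Which Free-Energy Landscapes Does Cryo-EM Determine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous cryo-electron microscopy (cryo-EM) is used to measure populations of states and distributions of reaction coordinates. We determine which of these quantities are identifiable when the molecule is not confined to a structural model. For unknown, uniformly distributed poses, the images determine the law of a smooth reaction coordinate if and only if that coordinate is a function of the density profile along the dipole axis. Among coordinates that are also translation invariant, only the total mass survives. The negative statement is local, holds for known poses and noise-free images, and extends to populations and to atomic ensembles. The ambiguity can be large: along a dominant principal component, any two compactly supported laws with the same mean and variance are approximated by ensembles with identical image distributions. We then find the exact cost of model mismatch. If the ensemble lies within $\epsilon$ of a generic low-dimensional model, every smooth invariant average can be recovered with bias $O(\epsilon^3)$, whatever the unmodelled motion is. The exponent three is optimal, and the error bound is itself determined by the images.

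**Key words.** cryo-EM, stochastic inverse problem, identifiability, reaction coordinate, model mismatch

**MSC codes.** 44A12, 65R32, 62G05, 35N05

## 1. Introduction

Biomolecules function by moving between conformations, and cryo-EM samples these conformations one molecule at a time. Each molecule is seen once, as a noisy projection in an unknown direction. The quantity usually reported is a low-dimensional marginal of the conformational distribution. It may be the population of a state, or the law of a reaction coordinate, whose negative log-density is a free-energy landscape [2, 3, 4].

Sanchez Espinosa, Thiede and Yang [1] treat reconstruction as a stochastic inverse problem and solve it by matching image distributions; see also [5]. Their recovery bound assumes an inverse-stability inequality and is linear in the model mismatch. They note that real molecules move outside a prescribed low-dimensional model, so that at best the component inside the model can be recovered. This raises a basic question. When the remaining motions are unknown, do the images determine even one marginal?

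For unrestricted ensembles, the identifiability results we know concern moments. Kam [6] recovered the rotation-invariant second moment, and for known poses the full covariance is identifiable [7, 8]. Andén and Singer [8] illustrate with a missing-data example that this need not give the joint law. Balanov, Bendory and Edidin [9] extend Kam's theorem to all dimensions and ask which higher-order information remains visible. Other recent work studies the limits that noise places on reweighting a fixed list of structures [10, 11].

The law of a reaction coordinate involves moments of every order, so our approach is different. We show that the indicator of an identifiable state solves a third-order differential system, and that rotation invariance makes such solutions rigid.

There are three main results. First, we classify the identifiable reaction coordinates (Theorem 3.1). There is one maximal landscape, and it reduces to the mass under translation invariance (Corollaries 3.4 and 3.5). Second, we show that the ambiguity can cover the whole shape of a landscape (Theorem 4.1). Third, we prove that model mismatch costs exactly third order (Theorem 4.5).

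Section 2 sets up the problem and Section 3 proves the classification. Section 4 contains the quantitative results, and Section 5 concludes.

## 2. Identifiability in the Stochastic Inverse Problem

### 2.1. Structures and Images

Let $\mathbb B\subset\mathbb R^3$ be the unit ball. The structure space $\Theta$ is either $L^2(\mathbb B)$ or its subspace $\Theta_L$ of polynomials of degree at most $L$, where $L\ge2$. The latter is the Zernike model at resolution $L$. As in [1], an image is
$$y=\mathsf C\,PR\,\theta+\omega_n .$$
Here $R$ is uniform on $SO(3)$, $P$ integrates along $x_3$, $\mathsf C$ is a linear filter, and $\omega_n$ is Gaussian white noise of variance $\sigma^2$. The variables $\theta,R,\omega_n$ are independent.

An *ensemble* is a compactly supported probability measure $\rho$ on $\Theta$, and $F(\rho)$ is its image law. For positive results we assume that $\mathsf C$ is injective on $P\Theta$. Dividing characteristic functions then shows that $F(\rho)$ determines the law of $PR\theta$.

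**Definition 2.1** *(Identifiable coordinate).* A map $\xi:\Omega\subset\Theta\to\mathbb R^m$ is *identifiable* if $F(\rho)=F(\rho')$ implies $\xi_\#\rho=\xi_\#\rho'$ for all ensembles on $\Omega$.

**Definition 2.2** *(Twins).* Two ensembles are *twins* if they give $PR\theta$ the same law for every fixed $R$.

Twins cannot be distinguished under any pose distribution, filter or noise level, even if the poses are revealed. For example, displace three domains along a uniformly random right-handed orthonormal frame, or along a left-handed one. Reflection along the viewing direction exchanges these ensembles and fixes the projection.

### 2.2. Invisible Perturbations

Let $\Pi_L$ be the space of test polynomials of degree at most $L$. The pairing $\langle\psi,\theta\rangle=\int\psi\theta$ makes it dual to $\Theta_L$, so gradients of functions on $\Theta_L$ lie in $\Pi_L$. Define $D_u:\Theta_{k-1}\to\Theta_k$ and $x_\alpha:\Theta_k\to\Theta_{k-1}$ by
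$$\langle\psi,D_uw\rangle=\langle\partial_u\psi,w\rangle,\qquad \langle\psi,x_\alpha\theta\rangle=\langle x_\alpha\psi,\theta\rangle .$$
Write $D_\alpha=D_{e_\alpha}$ and $\mathcal E_u=\{\psi\in\Pi_L:\partial_u\psi=0\}$.

For $\theta\in\Theta_L$, the projection $P\theta$ is $\sqrt{1-x_1^2-x_2^2}$ times a polynomial of degree at most $L$. It is therefore determined by its moments of degree at most $L$. Hence
$$\ker (PR)=\mathcal E_u^\perp=\operatorname{ran}D_u,\qquad u=R^{-1}e_3. \tag{2.1}$$

For $\mathbf w=(w_1,w_2,w_3)\in\Theta_{L-1}^3$, let $\partial_{\alpha j}$ be differentiation on $\Theta_L$ in the direction $D_\alpha w_j$, and put
$$\Delta_{\mathbf w}=\det(\partial_{\alpha j})_{\alpha,j\le3}.$$
Determinantal operators of this kind are classical for Radon transforms [12, 13]. The next lemma is an instance of the non-injectivity of the matrix Radon transform [14].

**Lemma 2.3.** *For $\phi\in C_c^\infty(\Theta_L)$, every map $PR$ pushes the signed measure $\Delta_{\mathbf w}\phi\,d\theta$ forward to zero. Consequently, let $\rho$ have a density bounded below on an open set $U$, and let $\Phi$ be bounded and measurable. If all twins of $\rho$ give $\Phi$ the same average, then $\Delta_{\mathbf w}\Phi=0$ in $U$ as a distribution, for all $\mathbf w$.*

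*Proof.* The operator $\Delta_{\mathbf w}$ is unchanged by a rotation of the basis of $\mathbb R^3$. Take $u=R^{-1}e_3$ as the third basis vector. Every term then differentiates along some $D_uw_j$, so by (2.1) it annihilates smooth functions of $PR\theta$. Integration by parts gives the first claim. For $\phi\in C_c^\infty(U)$ and small $c$, the measure $\rho+c\,\Delta_{\mathbf w}\phi\,d\theta$ is therefore a twin of $\rho$. ∎

## 3. Classification of Identifiable Reaction Coordinates

The *dipole* of $\theta$ is $p(\theta)=\int x\,\theta(x)\,dx$. Its *axial profile* is the sequence
$$a(\theta)=(a_k(\theta))_{k\ge0},\qquad a_k(\theta)=\int\big(p(\theta)\cdot x\big)^k\theta(x)\,dx,$$
truncated at $k=L$ when $\Theta=\Theta_L$. Thus $a_0$ is the mass and $a_1=|p|^2$. When $p\neq0$, the profile encodes the integrals of $\theta$ over the planes orthogonal to $p$.

**Theorem 3.1.** *Let $\Omega\subset\Theta$ be open, convex and rotation invariant, and let $\xi:\Omega\to\mathbb R^m$ be smooth. Then $\xi$ is identifiable if and only if $\xi(\theta)=\xi(\theta')$ whenever $a(\theta)=a(\theta')$.*

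For example, $\Omega$ may be the cone of strictly positive densities in $\Theta_L$.

### 3.1. The Axial Profile Is Identifiable

A typical image does not reveal the axial profile of its molecule. Nevertheless, the images determine the law of the profile.

**Lemma 3.2.** *If $F(\rho)=F(\rho')$, then $a_\#\rho=a_\#\rho'$.*

*Proof.* By the Stone–Weierstrass theorem, it suffices to recover the average of each monomial $\Phi=\prod_i a_{k_i}$. Write $\Phi(\theta)=Q_\theta(p(\theta))$, where
$$Q_\theta(e)=\prod_i\langle(e\cdot x)^{k_i},\theta\rangle$$
is a form of degree $r=\sum k_i$ in $e\in\mathbb R^3$.

Forms of degree $r$ can be interpolated from finitely many values, and they are spanned by powers of linear forms. Hence there are finitely many scalars $c_l$ and vectors $b_l,b_l'$ such that
$$Q(p)=\sum_lc_l\,(b_l\cdot p)^r\,Q(b_l')$$
for every form $Q$ of degree $r$ and every $p$.

The quantity $(b_l\cdot p(\theta))^rQ_\theta(b_l')$ depends only on the projection of $\theta$ along a direction orthogonal to $b_l$ and $b_l'$. So $\Phi(\theta)=\sum_l\phi_l(PR_l\theta)$ for fixed rotations $R_l$ and continuous functions $\phi_l$. Since $\Phi$ is rotation invariant, averaging gives $\Phi(\theta)=\mathbb E_R\sum_l\phi_l(PR\theta)$. Now integrate against $\rho$ and $\rho'$. ∎

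### 3.2. Rigidity of Identifiable Boundaries

For $p\in\mathbb R^3$ put
$$\mathcal A_p=\Pi_1+\operatorname{span}\{(p\cdot x)^k:k\le L\}.$$
These spaces are translation invariant, and $\mathcal A_p\cap\mathcal A_{p'}=\Pi_1$ when $p,p'$ are linearly independent. Translations act on $\Theta_L$ through moments, by $\langle\psi,\tau_c\theta\rangle=\langle\psi(\cdot+c),\theta\rangle$.

**Proposition 3.3.** *Let $S\subset\Theta_L$ be rotation invariant. Suppose that, in an open set $U$, it is one side of a smooth hypersurface $\Sigma$, and that $\Delta_{\mathbf w}\mathbf 1_S=0$ in $U$ for all $\mathbf w$. Let $\psi\in\Pi_L$ be a normal to $\Sigma$ at $\theta$.*

1. *If $p(\theta)\ne0$, then $\psi\in\mathcal A_{p(\theta)}$.*
2. *If $S$ is also translation invariant and $a_0(\theta)\neq0$, then $\psi$ is a constant polynomial.*

The proof begins by reducing to a functionally invariant solution, a notion studied by Smirnov and Sobolev for the wave equation [15].

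*Proof.* **Step 1: three equations.** Choose linear coordinates $(\theta_1,\theta')$ in which $S$ is locally $\{f<0\}$ up to its boundary, with $f=\theta_1-h(\theta')$. Translating in $\theta_1$ gives $\Delta_{\mathbf w}\mathbf 1_{\{f<t\}}=0$ for all $t$. Integrating in $t$ gives $\Delta_{\mathbf w}g(f)=0$ for every smooth $g$.

Put
$$Z_{\alpha j}=\partial_{\alpha j}f=\langle\partial_\alpha\nabla f,w_j\rangle,\qquad V=\sum_{\alpha,j}(\operatorname{cof}Z)_{\alpha j}\,D_\alpha w_j .$$
The chain rule gives $\Delta_{\mathbf w}g(f)=g'''\det Z+\tfrac12g''\operatorname{div}V+g'\Delta_{\mathbf w}f$. Therefore
$$\det Z=0,\qquad \operatorname{div}V=0,\qquad \Delta_{\mathbf w}f=0. \tag{3.1}$$

Define the *rank* of a polynomial as the dimension of the span of its three partial derivatives. Since $\mathbf w$ is arbitrary, the first equation says that $\nabla f$ has rank at most two. The gradient does not depend on $\theta_1$, so its rank is constant near each point of a dense open subset of $\Sigma$. By continuity it suffices to prove (1) at such a point $\theta$.

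Write $\psi=\nabla f(\theta)$, and let $H:\Theta_L\to\Pi_L$ be the Hessian there. Rank zero means that $\psi$ is constant, so ranks two and one remain. Below, the indices $i,j,k,l$ take the values $1,2$.

In any orthonormal coordinates, the infinitesimal rotations
$$T_j=D_j(x_3\theta)-D_3(x_j\theta)$$
are tangent to $\Sigma$. Moreover, $\nabla f(R\theta)$ is a multiple of $\psi\circ R^{-1}$ for $R$ near the identity. Differentiating in $R$ gives, for some scalars $\lambda_j$,
$$\langle\psi,T_j\rangle=0,\qquad HT_j=\lambda_j\psi-(x_3\partial_j-x_j\partial_3)\psi. \tag{3.2}$$

**Step 2: rank two.** Choose coordinates with $\partial_3\psi=0$. Near $\theta$ we have $\partial_3\nabla f=\sum_is_i\,\partial_i\nabla f$, with smooth functions $s_i$ vanishing at $\theta$. Let $\chi_i=\nabla s_i(\theta)$. Differentiation and the symmetry of $H$ give, for all $T$ and $w$,
$$\partial_3(HT)=\sum_i\langle\chi_i,T\rangle\,\partial_i\psi,\qquad HD_3w=\sum_i\langle\partial_i\psi,w\rangle\,\chi_i. \tag{3.3}$$

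Fix $w_1,w_2$ with $\langle\partial_i\psi,w_j\rangle=\delta_{ij}$. For an arbitrary $\eta\in\Theta_{L-2}$, take
$$w_3=x_3\theta+D_3\eta .$$
By (3.2), $\langle\partial_i\psi,w_3\rangle=0$. Thus $Z(\theta)=\operatorname{diag}(1,1,0)$ and $HD_3w_3=0$.

Differentiating $\det Z=0$ shows that $V$ lies in the kernel of the Hessian at every point. Hence $\nabla f$, and with it $V$, is constant along the integral curves of $V$. The local flow of $V$ is therefore $\mathrm{Id}+tV$, and it preserves volume by (3.1). So the polynomial $\det(I+tV'(\theta))$ is identically one.

We evaluate this polynomial at $t=-1$. Differentiating the cofactors at $\operatorname{diag}(1,1,0)$ and using (3.3) gives
$$V'(\theta)T=\Big\langle \sum_iHD_iw_i,T\Big\rangle D_3w_3-\sum_i\langle\chi_i,T\rangle D_iw_3-\sum_i\langle HD_iw_3,T\rangle D_3w_i .$$
Since $\chi_i=HD_3w_i$, all five functionals here lie in the range of $H$, so they vanish on $D_3w_3$. Sylvester's determinant identity now gives $\det(I_4+\mathcal M)=1$. The matrix $\mathcal M$ consists of the pairings of
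$$(\chi_1,\chi_2,HD_1w_3,HD_2w_3)\ \text{(rows)}\quad\text{with}\quad(D_1w_3,D_2w_3,D_3w_1,D_3w_2)\ \text{(columns)}.$$

Define $2\times2$ matrices by
$$K_{ij}=\langle x_i\partial_j\psi,\theta\rangle,\qquad A(\eta)_{ij}=\langle\partial_i\partial_j\psi,\eta\rangle,\qquad \Gamma_{ij}=\langle\chi_i,D_3w_j\rangle .$$
We have $D_jw_3=T_j+D_3(x_j\theta+D_j\eta)$. So (3.2) and (3.3) give
$$HD_jw_3=\lambda_j\psi-x_3\partial_j\psi+\sum_i\big(K+A(\eta)\big)_{ji}\,\chi_i .$$
The polynomial $\psi$ annihilates all four column vectors, and
$$\langle x_3\partial_j\psi,D_lw_3\rangle=A(x_3^2\theta+\eta)_{jl},\qquad \langle x_3\partial_j\psi,D_3w_l\rangle=\delta_{jl}.$$
Subtract $K+A(\eta)$ times the top block row of $I_4+\mathcal M$ from the bottom block row. The bottom row becomes $\big({-K}-A(x_3^2\theta+2\eta),\ 0\big)$, while the top right block is $\Gamma$. Hence
$$\det\Gamma\cdot\det\big(K+A(x_3^2\theta+2\eta)\big)=1\qquad\text{for all }\eta .$$

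It follows that $\det(K+A)$ is constant as $A$ ranges over the linear space $\{A(\eta)\}$. This space is nonzero, because a polynomial of rank two is not affine. The quadratic and linear terms give $\det A=0$ and $\operatorname{tr}(K\operatorname{adj}A)=0$ on it.

A nonzero linear space of singular symmetric $2\times2$ matrices is spanned by one matrix of rank one. After a rotation about $e_3$, we may take it to be $e_1e_1^\top$. Then $\psi=\psi_1(x_1)+cx_2$ with $c\ne0$, and $0=K_{22}=cp_2$. Also $0=\langle\psi,T_2\rangle=cp_3$. So $p$ is parallel to $e_1$, and $\psi\in\mathcal A_p$.

**Step 3: rank one.** Choose coordinates with $\psi=\psi(x_3)$. We show that $\psi$ is affine. Near $\theta$ we now have $\partial_i\nabla f=s_i\,\partial_3\nabla f$, with $s_i(\theta)=0$. Setting $\chi_i=\nabla s_i(\theta)$ gives
$$\partial_i(HT)=\langle\chi_i,T\rangle\,\psi',\qquad HD_iw=\langle\psi',w\rangle\,\chi_i. \tag{3.4}$$
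In particular $\chi_i$ lies in the range of $H$, so $\partial_j\chi_i\in\mathbb R\psi'$. Applying $\partial_i$ to the second identity in (3.2) gives
$$\langle\chi_i,T_j\rangle=\delta_{ij}. \tag{3.5}$$

Take any $w_1,w_2$ that annihilate $\psi'$, and $w_3$ with $\langle\psi',w_3\rangle=1$. Then $Z_{ij}=s_iZ_{3j}$, and both factors vanish at $\theta$. Their gradients there are $HD_iw_3$ and $HD_3w_j$. Since $HD_kw_l=0$, both factors have zero $\partial_{kl}$-derivative at $\theta$. Hence the two terms of $\Delta_{\mathbf w}f(\theta)$ that contain $\partial_{33}$ vanish.

Up to sign, the other four terms are
$$\partial_{k3}\partial_{3l}Z_{ij}=(\partial_{13}\partial_{23}f)(\partial_{31}\partial_{32}f)+\mu_{il}\mu_{kj},\qquad \{i,k\}=\{j,l\}=\{1,2\},$$
where $\mu_{il}=\partial_{i3}\partial_{3l}f=\langle\partial_3\chi_i,w_l\rangle$. The sign is negative for $i=j$ and positive otherwise. Thus $\Delta_{\mathbf w}f(\theta)=2\det\mu$.

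By (3.1), $\det\mu=0$ for all admissible $w_1,w_2$. So $\partial_3\chi_1$ and $\partial_3\chi_2$ are linearly dependent modulo $\psi'$. Some nontrivial combination $\chi=c_1\chi_1+c_2\chi_2$ therefore satisfies $\partial_\alpha\chi=\kappa_\alpha\psi'$ for $\alpha=1,2,3$, with constants $\kappa_\alpha$.

Equality of mixed derivatives gives $\kappa_1\psi''=\kappa_2\psi''=0$. If $\psi''\ne0$, then $\chi=\kappa_3\psi+\text{const}$, which annihilates $T_1$ and $T_2$. This contradicts (3.5). Hence $\psi$ is affine, and (1) is proved.

**Step 4: translations.** For small $c$, the point $\tau_c\theta\in\Sigma$ has normal $\psi(\cdot-c)$ and dipole $p+a_0c$. By (1), $\psi$ lies in $\mathcal A_{p'}$ for two independent vectors $p'$, so it is affine. Translations are tangent to $\Sigma$, so $0=\langle\partial_\alpha\psi,\theta\rangle=a_0\,\partial_\alpha\psi$. Thus $\psi$ is constant. ∎

### 3.3. Coordinates and Populations

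*Proof of Theorem 3.1.* Suppose that $\xi$ is constant on the fibers of $a$. On any compact set it is then a continuous function of $a$, and Lemma 3.2 applies.

Conversely, let $\xi$ be identifiable. We may take it to be scalar. It is rotation invariant, because $F(\delta_\theta)=F(\delta_{R\theta})$.

First let $\Theta=\Theta_L$. Apply Lemma 2.3 and Proposition 3.3 to the sublevel sets of $\xi$ at regular points. This gives $\nabla\xi(\theta)\in\mathcal A_{p(\theta)}$ whenever $p(\theta)\ne0$. The same holds when $p(\theta)=0$, by approaching $\theta$ with two independent dipole directions.

If $a(\theta)=a(\theta')$, the two dipoles have equal length. Rotate $\theta'$ so that both equal $p$. The dipole is then constant on the segment from $\theta$ to $\theta'$, and $\theta-\theta'$ annihilates $\mathcal A_p$. So $\xi$ is constant on the segment.

Now let $\Theta=L^2(\mathbb B)$. The restriction of $\xi$ to each $\Omega\cap\Theta_L$ is identifiable. Orthogonal projection onto $\Theta_L$ preserves $a_0,\dots,a_L$. If $a(\theta)=a(\theta')$, then $\xi$ agrees on the projections of $\theta$ and $\theta'$ for all large $L$. Let $L\to\infty$. ∎

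The axial profile needs a distinguished origin, such as a marker on which the images are centered. A coordinate that describes shape alone is translation invariant, and then only the mass remains.

**Corollary 3.4.** *Let $U\subset\Theta_L\cap\{a_0\ne0\}$ be open and convex, and let $\rho$ have a density bounded below on $U$.*

1. *Let $\xi$ be smooth and invariant under rigid motions. Unless $\xi$ is a function of the mass on $U$, some twin of $\rho$ gives $\xi$ a different law.*
2. *Let $S$ be a Borel set invariant under rigid motions. Suppose that in $U$ it is one side of a connected smooth hypersurface on which the mass is not constant. Then some twin of $\rho$ gives $S$ a different population.*

*Proof.* In (2), the hypersurface has a nonconstant normal somewhere. In (1), so does a regular piece of a level set of a component of $\xi$. Apply Proposition 3.3(2) and Lemma 2.3. ∎

Restricting to centered ensembles does not help. Each projection of $\tau_{-p/a_0}\theta$ is a function of the same projection of $\theta$, so centering maps twins to twins. The twins above can also be taken arbitrarily close to $\rho$. Hence no inverse-stability inequality of the kind assumed in [1] holds near $\rho$ on the full structure space, even for a single shape coordinate.

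### 3.4. Atomic Ensembles

The obstruction does not depend on allowing arbitrary densities. Let $g_1,\dots,g_N$ be radial atomic profiles with positive masses and finite moments. For $X\in\mathbb R^{3N}$, let $\theta_X\in\Theta_L$ have the same moments through degree $L$ as $\sum_jg_j(\cdot-X_j)$. Let $w_j(X)\in\Theta_{L-1}$ likewise represent the $j$th atom.

If $N\ge\dim\Theta_{L-1}$, the $w_j(X)$ span $\Theta_{L-1}$ outside a proper algebraic set. Indeed, no nonzero polynomial annihilates all translates of $g_j$, so the atoms can be placed one at a time to enlarge the span.

Call two laws of $X$ *twins* if the labelled projected positions have the same law in every direction. Such laws produce the same images at every resolution.

**Corollary 3.5.** *Let $U\subset\mathbb R^{3N}$ be a connected open set on which the $w_j(X)$ span $\Theta_{L-1}$. Let $\xi:\Theta_L\to\mathbb R$ be smooth and invariant under rigid motions, with $\xi(\theta_X)$ nonconstant on $U$. Then every law with a positive continuous density on $U$ has a twin under which $\xi(\theta_X)$ has a different law.*

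*Proof.* Suppose not. The proof of Lemma 2.3 shows that $\det(\nabla_{X_i},\nabla_{X_j},\nabla_{X_l})$ annihilates $g(\xi(\theta_X))$ on $U$, for all smooth $g$ and distinct $i,j,l$.

The derivative of $\theta_X$ in the coordinate $X_{j\alpha}$ is $D_\alpha w_j(X)$, which depends only on $X_j$. So $\Delta_{\mathbf w}g(\xi)$ vanishes at $\theta_X$ for $\mathbf w=(w_i,w_j,w_l)$. Since $\Delta_{\mathbf w}$ is alternating and trilinear in $\mathbf w$, it vanishes there for every $\mathbf w$.

Only constants annihilate all the $D_\alpha w_j$. Thus $X\mapsto\theta_X$ is a submersion into a hyperplane $\{a_0=m\}$, and the equations hold on an open subset of it. All directions $D_\alpha w$ have zero mass. The invariant function $\tilde\xi(\theta)=\xi(m\theta/a_0(\theta))$ therefore satisfies the same equations on the cone over this subset.

By a monotone limit, so do the indicators of its sublevel sets. Proposition 3.3(2) shows that $\nabla\tilde\xi$ is a constant polynomial at every point of the cone. Hence $\xi(\theta_X)$ is constant on $U$, a contradiction. ∎

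This applies in particular to Boltzmann ensembles at positive temperature.

## 4. Size of the Ambiguity and Model Mismatch

### 4.1. Landscapes Along a Dominant Principal Component

We first show that a large spectral gap in the covariance does not make a landscape reliable. The construction is related to the failure of the central limit theorem for pairwise independent variables [16].

**Theorem 4.1.** *Let $\nu_0,\nu_1$ be compactly supported laws on $\mathbb R$ with mean zero and variance one, and let $\delta>0$. There are twins $\rho_0,\rho_1$ on $L^2(\mathbb B)$ and a unit vector $v$ such that, for $i=0,1$,*
$$W_2\big(\langle v,\cdot\rangle_\#\rho_i,\ \nu_i\big)\le\delta,\qquad\Big\|\int\theta\otimes\theta\,d\rho_i-v\otimes v\Big\|_{\mathrm{op}}\le\delta .$$

*Proof.* Choose unit vectors $k_1,\dots,k_J$, any three of them independent. Given $\Lambda>1$, choose $w_j\in C_c^\infty(\mathbb B)$ with disjoint supports such that
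$$\|k_j\cdot\nabla w_j\|=1,\qquad \|z\cdot\nabla w_j\|\le\Lambda^{-2}|z|\quad\text{for }z\perp k_j .$$
Thin plates normal to $k_j$ have this property. The functions $v_j=k_j\cdot\nabla w_j$ are orthonormal. Put $v=J^{-1/2}\sum_jv_j$ and
$$\theta=\sum_jq_j\cdot\nabla w_j,\qquad q_j=t_jk_j+\Lambda z_j,\quad z_j\perp k_j .$$
For bounded $z$ we have $\theta=\sum_jt_jv_j+O_J(\Lambda^{-1})$.

Let $\beta$ be the standard smooth even bump density on $[-\tau,\tau]$, so that $\int(\beta^{(k)})^2/\beta<\infty$. Let $\gamma(t,z)$ be $\prod_j\beta(t_j)$ times a smooth compactly supported density in $z$. With $\mathbf e=J^{-1/2}(1,\dots,1)$, write $\kappa\star\gamma=\int\gamma(t-s\mathbf e,z)\,d\kappa(s)$.

The moments of $\nu_0,\nu_1$ agree through order two, so $\nu_0-\nu_1=\phi'''$ for some $\phi\in C^1_c(\mathbb R)$. Define
$$\mu=6J^{-3/2}\sum_{i<j<l}\frac{\det(\nabla_{q_i},\nabla_{q_j},\nabla_{q_l})}{\det(k_i,k_j,k_l)}\,(\phi\star\gamma).$$
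The projection of $\theta$ along $u$ depends only on the $q_j$ modulo $u$. As in Lemma 2.3, every projection therefore pushes $\mu$ forward to zero.

We have $\nabla_{q_j}=k_j\partial_{t_j}+\Lambda^{-1}\nabla_{z_j}$. Newton's identity for the third elementary symmetric polynomial gives $\mu=(\nu_0-\nu_1)\star\gamma+r$, where
$$r=-3J^{-1}\,\phi'\star\sum_j\partial_{t_j}^2\gamma+2J^{-3/2}\,\phi\star\sum_j\partial_{t_j}^3\gamma+O_{J,\tau}(\Lambda^{-1}).$$
Under $\gamma$, the ratio $\sum_j\partial_{t_j}^k\gamma/\gamma$ is a sum of $J$ independent centered variables of finite variance. Also $c\cdot t$ has fourth moment at most $3\tau^4$ for every unit vector $c$. The Cauchy–Schwarz inequality gives, uniformly in $c$,
$$\int\big(1+(c\cdot t)^2\big)|r|\le C_\tau J^{-1/2}+C_{J,\tau}\Lambda^{-1}.$$

Since $\int r=0$, the positive measures $\nu_0\star\gamma+r_+$ and $\nu_1\star\gamma+r_-$ have equal mass. Their difference is $\mu$, so after normalization they define twins $\rho_0,\rho_1$. Under $\nu_i\star\gamma$ we have $t=s\mathbf e+\zeta$, where $s\sim\nu_i$ and $\zeta$ is independent and centered, with covariance at most $\tau^2I$. Both estimates follow by taking $\tau$ small, then $J$ large, then $\Lambda$ large. ∎

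The fluctuations are bounded, so a small multiple of them can be added to a strictly positive density without losing positivity. Thus a single well and two separated wells can give exactly the same data. In this example, the many small fluctuations orthogonal to $v$ have large total variance. We now turn to the case where the total is small.

### 4.2. Regular Structural Models

A structural model is a smooth map $G:O\to\Theta_L$, with $O\subset\mathbb R^d$ open. The normal-mode parameterization in [1] is an example. For a unit vector $e$, write $\ell(e,\theta)=(\langle(e\cdot x)^k,\theta\rangle)_{k\le L}$.

**Definition 4.2** *(Regular model).* The model $G$ is *regular* if the following hold.

- **A1.** The map $(e,t)\mapsto\ell(e,G(t))$ is injective on $S^2\times O$.
- **A2.** For all $t\in O$, $u\in\mathbb C^3\setminus\{0\}$ and nonzero $(Y,\dot t)\in\mathfrak{so}(3,\mathbb C)\times\mathbb C^d$, the vector $Y\cdot G(t)+G'(t)\dot t$ does not annihilate the complex space $\mathcal E_u$.

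Here $\langle\psi,Y\cdot\theta\rangle=\langle Yx\cdot\nabla\psi,\theta\rangle$. Regularity is generic, also among centered models of fixed mass.

**Lemma 4.3.** *Let $L\ge4d+11$ and let $G_0$ be any model. Then $G_0(t)+b_0+\sum_it_ib_i$ is regular for almost all $b_0,\dots,b_d\in\Theta_L$ with zero mass and dipole.*

*Proof.* The moments of $b=(b_0,\dots,b_d)$ of degrees $k=2,\dots,L$ are independent coordinates.

A failure of A1 at $(e,t)\neq(e',t')$ imposes a nontrivial affine equation on the degree-$k$ moments for each odd $k\ge3$. These are at least $2d+5$ independent equations, depending on $2d+4$ parameters.

For a failure of A2, choose $c\ne0$ with $c\cdot u=0$. If $Y\neq0$, also require $Y^\top c\ne0$, which is possible because $Y$ has rank two. Testing against $(c\cdot x)^k$ gives a nontrivial real affine equation in each degree $k\ge2$. These are $L-1$ independent equations. The parameters $(t,[u],[Y:\dot t])$ have real dimension $3d+8<L-1$.

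In both cases the solutions lie in countably many manifolds of dimension less than that of the space of $b$. Their projections to that space are null sets. ∎

The next lemma says that transverse first and second moments remain visible after the pose and the model coordinates have been eliminated from each view.

**Lemma 4.4.** *Let $T\subset\Theta_L$ be a subspace whose complexification meets $\operatorname{ran}D_u$ trivially for every $u\in\mathbb C^3\setminus\{0\}$. Put $N_u=\mathcal E_u\cap T^\perp$. For $k\le2$, the spaces $\operatorname{Sym}^kN_u$ with $u\in S^2$ span $\operatorname{Sym}^kT^\perp$.*

*Proof.* By duality, it suffices to show that a quadratic form $q$ on $\Pi_L$ that vanishes on every $N_u$ vanishes on $T^\perp$. The case $k=1$ follows by squaring a linear form, and $k=0$ is trivial.

Complexify. Each $D_u$ is injective, so the $N_u$ form a holomorphic bundle $N$ on $\mathbb{CP}^2$, with an exact sequence
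$$0\to\big(\Theta_{L-1}\otimes\mathcal O(-1)\big)\oplus(T\otimes\mathcal O)\to\Theta_L\otimes\mathcal O\to N^*\to0 .$$
We use the standard fact that $H^1(\mathbb{CP}^2,\mathcal O(j))=0$ for all $j$ [17, Ch. I, §1]. It implies that every holomorphic section of $N^*$ is the restriction of a constant vector in $\Theta_L$. Also, by analytic continuation, $q$ vanishes on $N_u$ for all complex $u$.

We argue by induction on $\dim T$. If $T=0$, any two polynomials $(b\cdot x)^i$ and $(c\cdot x)^j$ lie in a common $\mathcal E_u$. Such polynomials span $\Pi_L$, so $q=0$.

Otherwise write $T=T_0\oplus\mathbb C\tau$, and let $N^0$ be the bundle for $T_0$. By hypothesis, $\tau$ is a nonzero functional on each $N_u^0$, and its kernel is $N_u$. Hence $q=\tau\,b_u$ on $N_u^0$ for a unique linear form $b_u$, which is holomorphic in $u$. This section comes from a constant vector $b$. By induction $q-\tau b$ vanishes on $T_0^\perp$, so $q$ vanishes on $T^\perp$. ∎

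### 4.3. The Cubic Law

Fix a regular model $G$ and a compact set $\mathcal K\subset O$. Put
$$M=\{QG(t):Q\in O(3),\ t\in\mathcal K\}.$$
Let $\mathcal B\subset\Theta_L$ be a closed ball about the origin with $M$ in its interior. Let $\Phi$ be a smooth $O(3)$-invariant function, for instance $g\circ\xi$ for a reaction coordinate $\xi$. The minimax risk from $n$ images is
$$\mathcal R_n(\epsilon)=\inf_{\widehat\Phi}\ \sup_\rho\ \mathbb E\Big|\widehat\Phi-\int\Phi\,d\rho\Big| .$$
The supremum is over all ensembles on $\mathcal B$ with $\int\operatorname{dist}(\theta,M)^3d\rho\le\epsilon^3$. The unmodelled motion may be biased, non-Gaussian and dependent on the conformation.

**Theorem 4.5.**

1. *There are a smooth function $\phi$ on $P\Theta_L$ and constants $C,C'$ such that, for all $\theta\in\mathcal B$,*
$$\big|\Phi(\theta)-\mathbb E_R\,\phi(PR\theta)\big|\le C\operatorname{dist}(\theta,M)^3\le C'\,\mathbb E_R\operatorname{dist}(PR\theta,PM)^3. \tag{4.1}$$
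2. *At every noise level, $\lim_{n\to\infty}\mathcal R_n(\epsilon)\le C\epsilon^3$.*
3. *If $\Delta_{\mathbf w}\Phi(\theta_0)\ne0$ for some $\mathbf w$ and some $\theta_0\in M$, then there is $c>0$ with $\mathcal R_n(\epsilon)\ge c\epsilon^3$ for all $n$ and all small $\epsilon$. This remains true with known poses and no noise.*

The $\rho$-average of the last term in (4.1) is determined by $F(\rho)$. So the error bound requires no prior knowledge of $\epsilon$. The condition in (3) holds for $\Phi=(\xi-\xi(\theta_0))^3$ whenever $\nabla\xi(\theta_0)$ has rank three, that is, whenever it is not a back-projection from a single direction.

The order-by-order correction below is in the spirit of higher-order Neyman orthogonality [18]. Step 2 uses the classical common-lines principle [19].

*Proof.* Let $O'$ be a relatively compact open neighborhood of $\mathcal K$ in $O$. Put $M_+=SO(3)G(\mathcal K)$ and $M'=SO(3)G(O')$. The projection $PRG(t)$ determines $\ell(R^{-1}e_i,G(t))$ for $i=1,2$. So $(R,t)\mapsto PRG(t)$ is injective by A1, and it is an immersion by A2.

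Thus $M'$ is a submanifold, and every $PR$ restricts to a bi-Lipschitz embedding of it. Since $P$ is unchanged by reflection in $x_3$, we have $PM=PM_+$, and all three terms in (4.1) are $O(3)$-invariant.

**Step 1: the first inequality.** Lemma 4.4 applies to each tangent space $T_\theta$ of $M'$. By compactness, finitely many directions $u_j=R_j^{-1}e_3$ satisfy
$$\sum_j\operatorname{Sym}^kN_{u_j}(\theta)=\operatorname{Sym}^kT_\theta^\perp\qquad\text{for all }\theta\in M',\ k\le2 .$$

Let $\Psi$ be smooth near $M'$, with all derivatives of order less than $k$ vanishing on $M'$. Its $k$th Taylor term is a smooth section of $\operatorname{Sym}^kT^\perp$. Split it smoothly as $\sum_j\varsigma_j(\theta)$, with $\varsigma_j(\theta)\in\operatorname{Sym}^kN_{u_j}(\theta)$. By (2.1), $\varsigma_j(\theta)[h]=\bar\varsigma_j(\theta)[PR_jh]$ for a form $\bar\varsigma_j(\theta)$ on $P\Theta_L$.

Let $\pi_j$ be a smooth map from a tubular neighborhood of $PM'$ to $M'$, with $\pi_j(PR_j\theta)=\theta$. Set
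$$\phi_j(y)=\bar\varsigma_j(\pi_jy)\,[\,y-PR_j\pi_jy\,].$$
For $\theta\in M'$, the point $\pi_jPR_j(\theta+h)$ differs from $\theta$ by a tangent vector of size $O(|h|)$, plus $O(|h|^2)$. The form $\varsigma_j(\theta)$ is unchanged by adding tangent vectors. Therefore
$$\phi_j(PR_j(\theta+h))=\varsigma_j(\theta)[h]+O(|h|^{k+1}).$$
So $\Psi-\sum_j\phi_j\circ PR_j$ vanishes to one higher order along $M'$.

Apply this for $k=0,1,2$, starting from $\Phi$. Add the corrections for each $j$, and cut them off outside a neighborhood of $PM$. We obtain smooth functions $\phi_j$ with
$$\Big|\Phi(\theta)-\sum_j\phi_j(PR_j\theta)\Big|\le C\operatorname{dist}(\theta,M_+)^3\qquad\text{on }\mathcal B .$$
Replace $\theta$ by $R\theta$, average over $R$, and use $O(3)$-invariance. This gives the first inequality with $\phi=\sum_j\phi_j$.

**Step 2: the second inequality.** Suppose that $PR\theta\in PM$ for every $R$. By A1, each unit vector $e$ has a unique pair $(e',t)$ with $\ell(e,\theta)=\ell(e',G(t))$. Any two unit vectors lie in a common image plane. So $t$ does not depend on $e$, and $e\mapsto e'$ preserves inner products. This map is therefore orthogonal, and $\theta\in M$.

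The last term of (4.1) is thus positive off $M$. By compactness and reflection, it remains to treat $\theta$ near $M_+$. Write $\theta=\bar\theta+h$, with $\bar\theta\in M'$ and $h$ normal to $M'$. Uniformly in $R$,
$$\operatorname{dist}(PR\theta,PM)\ge\operatorname{dist}(PR\theta,PM')=\operatorname{dist}(PRh,PR\,T_{\bar\theta})+O(|h|^2).$$
If the leading term vanishes for all $R$, then $h$ annihilates every $N_u$, and Lemma 4.4 gives $h=0$. By compactness, $|h|^3\le C\,\mathbb E_R\operatorname{dist}(PR\theta,PM)^3$ for small $h$. The bi-Lipschitz property gives
$$\operatorname{dist}(\bar\theta,M)\le C\big(\operatorname{dist}(PR\theta,PM)+|h|\big).$$
These two estimates prove (1).

**Step 3: noise.** Fix $\delta>0$. Since $\mathsf C$ is injective, there is a polynomial $q$ with $|q\circ\mathsf C-\phi|\le\delta$ on $P\mathcal B$. Let $\widehat q=e^{-\sigma^2\nabla^2/2}q$, where $\nabla^2$ is the Laplacian and the series terminates. Then $\mathbb E\,\widehat q(y+\omega_n)=q(y)$. By (4.1), the sample mean of $\widehat q$ over the images has risk at most $C\epsilon^3+\delta+C_\delta n^{-1/2}$. This proves (2).

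**Step 4: the lower bound.** Take a smooth function $\zeta$ supported in the unit ball of $\Theta_L$, with $\int\zeta=1$. The operator $\Delta_{\mathbf w}$ is nonzero and has constant coefficients. So the positive and negative parts of $\Delta_{\mathbf w}\zeta$ have the same mass $b>0$.

Let $\rho_\pm$ be the law of $\theta_0+\epsilon h$, where $h$ has density $(\Delta_{\mathbf w}\zeta)_\pm/b$. These ensembles are admissible, and they are twins by Lemma 2.3. Integration by parts gives
$$\int\Phi\,d(\rho_+-\rho_-)=-b^{-1}\epsilon^3\big(\Delta_{\mathbf w}\Phi(\theta_0)+o(1)\big).$$
Every estimator has the same law under both. Its risk under one of them is therefore at least half the absolute value of this difference. ∎

## 5. Conclusion and Discussions

Without assumptions on the ensemble, single-view cryo-EM determines one maximal landscape, the law of the axial profile. It determines the law of no smooth shape coordinate other than a function of the mass. Any other reported landscape depends on information about the motions it leaves out. For a regular structural model that dependence is weak: the first- and second-order effects of those motions on smooth averages can be removed, and the third-order effect in general cannot.

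The results have limits. The classification assumes smooth coordinates or a smooth piece of boundary, and we do not know whether it extends to arbitrary Borel states. The positive results use uniform poses and a known noise law. The constants in Theorem 4.5 depend on the model and the resolution, and we have not optimized the variance of the estimator. A natural next step is to build its correction into the particle method of [1].
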